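# The Oracle Complexity of Mixture Weight Estimation in Multi-source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of weighting $N$ data sources for a target domain, in the compositional minimax formulation of Deng, Kuzborskij and Mahdavi. Their algorithm reaches an $\epsilon$-stationary point with $O(N\kappa(\kappa+N)\epsilon^{-4})$ single-example gradient and loss evaluations, where $\kappa$ is a condition number. We give an algorithm that uses $\tilde O(N\epsilon^{-3})$ gradients and $\tilde O(N\min\{N,\epsilon^{-2}\}\epsilon^{-3})$ loss values. It has no dependence on $\kappa$ and needs no strong convexity. We then prove a lower bound of $\Omega(N\min\{N,\epsilon^{-2}\}\epsilon^{-3})$ evaluations for all randomized algorithms, with arbitrary reuse of examples, provided $\min\{N,\epsilon^{-2}\}\gtrsim\log(N/\epsilon)$. For $\log(1/\epsilon)\lesssim N\le\epsilon^{-2}$ the bounds match up to constants, so the complexity is $\Theta(N^2\epsilon^{-3})$ however weak the regularizer is. For larger $N$ they match up to a factor $\log(eN\epsilon^2)$.

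## 1 Introduction

A learner with $N$ data sources and one target domain must decide how much weight to give each source. Let $f_j(w)$ be the risk of a model $w\in\mathcal W$ on source $j$, and let $f_0(w)$ be its risk on the target. The generalization bound of Konstantinov and Lampert [9] for weighted risk minimization contains a weighted discrepancy between sources and target, and a penalty for relying on small sources. Deng, Kuzborskij and Mahdavi [5] turn this bound into the problem

$$
\min_{\alpha\in\Delta^N}\max_{w\in\mathcal W}\;F(\alpha,w):=\sum_{j=1}^N\alpha_j\,g\big(h_j(w)\big)+R(\alpha),\qquad h_j:=f_0-f_j. \tag{1}
$$

Here $g$ is a smooth surrogate for the absolute value, and $R(\alpha)=C\sum_j\alpha_j^2/m_j$, where $m_j$ is the size of source $j$. The objective is not concave in $w$, and the expectations lie inside $g$.

Their convergence theorem [5, Theorem 2] finds an $\epsilon$-stationary pair with $O(\kappa(\kappa+N)\epsilon^{-4})$ examples from each of the $N+1$ domains, when the other constants are fixed. The total number of evaluations is therefore

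$$
O\big(N\kappa(\kappa+N)\,\epsilon^{-4}\big).
$$

The condition number $\kappa$ is proportional to $\max_jm_j/C$, so this bound worsens as the sources grow.

Later work treats general minimax objectives. Deng, Qiao and Mahdavi [6] obtain $O(\kappa^5\epsilon^{-4})$ for compositional strongly-convex-nonconcave problems, and $O(\epsilon^{-8})$ without strong convexity. Variance reduction gives $\tilde O(\kappa^3\epsilon^{-3})$ [10]. The dependence on $\kappa$ has since been lowered to $\kappa^{3/2}$; see [18] for the non-compositional case and the review in [20] for the compositional case. Lower bounds of order $\kappa^{3/2}\epsilon^{-3}$ are proved in [15, 21]. They concern general couplings and stationarity of the value function, whereas [5] uses stationarity of the pair $(\alpha,w)$.

The methods closest to ours are variance-reduced prox-linear methods [16, 19]. For their stationarity measure, Zhang and Xiao [19] use $O(\epsilon^{-3})$ Jacobians and $O(\epsilon^{-5})$ values of the inner map. The second count falls to $O(\epsilon^{-3})$ when the outer function is smooth, but for (1) that smoothness constant involves $\kappa$.

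These results count calls to an oracle for the whole objective or the whole inner map. They do not determine how the cost of (1) grows with the number of sources.

**Our contributions.**

- In Section 2 we attain the guarantee of [5, Theorem 2] with $\tilde O(N\epsilon^{-3})$ gradients and $\tilde O(N\min\{N,\epsilon^{-2}\}\epsilon^{-3})$ loss values. The result holds for every smooth convex $R$, including $R=0$ and the square-root penalty that [5] replaces by a quadratic.
- In Section 3 we prove that $\Omega(N\min\{N,\epsilon^{-2}\}\epsilon^{-3})$ evaluations are necessary, even when $\kappa=O(1)$. Every individual loss in the construction is Lipschitz and smooth, and the algorithm may revisit examples adaptively.
- Consequently, the complexity is $\Theta(N^2\epsilon^{-3})$ for $\log(1/\epsilon)\lesssim N\le\epsilon^{-2}$. At $N\asymp\epsilon^{-2}$ its growth in $N$ changes from quadratic to nearly linear.

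**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B^n$ is the unit ball of $\mathbb R^n$, and $\Delta^N$ is the probability simplex. For a closed convex set $\mathcal C$, we write $\mathcal P_{\mathcal C}$ for the projection and $\mathcal N_{\mathcal C}(x)$ for the normal cone at $x$. We put $(x)_+=\max\{x,0\}$. The notation $\tilde O$ hides a logarithmic factor.

## 2 Mixture Weights Estimation via Rate-Limited Tracking

Each domain $j\in\{0,\dots,N\}$ supplies an independent sequence of i.i.d. examples $\xi$, with $f_j(w)=\mathbb Ef_j(w;\xi)$ and $\nabla f_j(w)=\mathbb E\nabla f_j(w;\xi)$. An *evaluation* chooses a domain, a new or previously used example, and a point $w\in\mathcal W$. It returns $f_j(w;\xi)$ or $\nabla f_j(w;\xi)$. The closed convex set $\mathcal W\subseteq\mathbb R^d$, the functions $g$ and $R$, and the problem constants are known.

The main obstacle is a mismatch of scales. A step of length $\Theta(\epsilon)$ gains only $\Theta(\epsilon^2)$. Without strong convexity, an error larger than $\epsilon^2$ in the values $h_j$ can erase this gain, and estimating the values that accurately is too expensive.

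We therefore measure progress at tracked values $z_j$, and limit how fast noise can change them. Given estimates $J_j^t\approx\nabla h_j(w^t)$ and $\hat h_j^{t+1}\approx h_j(w^{t+1})$, we set

$$
\tilde z_j^{t+1}=z_j^t+\langle J_j^t,w^{t+1}-w^t\rangle,\qquad
z_j^{t+1}=\mathcal P_{[\tilde z_j^{t+1}-b,\ \tilde z_j^{t+1}+b]}\big(\hat h_j^{t+1}\big), \tag{2}
$$

with $b=\Theta(\epsilon^2)$. A correction then costs only a fraction of one step's gain, however inaccurate $\hat h^{t+1}_j$ is. On average over time, the tracker is still about as accurate as the estimates it follows (Lemma 2).

Tracking inner values is standard [4, 5], and the Jacobian prediction in (2) appears in [14]. The estimates $J^t$ and $\hat h^t$ come from the SARAH/SPIDER recursion [7, 11], specified in Lemma 1. We also take the normalized step from [7].

> **Algorithm 1: Rate-limited mixture weight estimation**
>
> Choose $w^0\in\mathcal W$ and compute initial estimates $z_j^0\approx h_j(w^0)$. For $t=0,\dots,T-1$:
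>
> 1. Compute $J_1^t,\dots,J_N^t$. Let $v_j=g(z_j^t)$, and let $A$ have rows $a_j=g'(z_j^t)J_j^t$.
> 2. Put $d(\alpha)=\mathcal P_{\mathcal W}(w^t+\gamma_0A^\top\alpha)-w^t$. Find $\alpha^t\in\Delta^N$ such that, with $d^t=d(\alpha^t)$,
> $$\operatorname{dist}\big(0,\ v+Ad^t+\nabla R(\alpha^t)+\mathcal N_{\Delta^N}(\alpha^t)\big)\le\zeta. \tag{3}$$
> 3. If $\|d^t\|\le r$, call the step *short* and set $w^{t+1}=w^t+d^t$. Otherwise call it *long* and set $w^{t+1}=w^t+r\,d^t/\|d^t\|$.
> 4. Compute $\hat h^{t+1}$ and update $z^{t+1}$ by (2).
>
> **Output.** Choose a short step $\tau$ uniformly and set $\hat w=w^{\tau+1}$. If $s=N$, set $\hat\alpha=\alpha^\tau$. Otherwise let $\hat\alpha$ be the empirical distribution of $s$ independent draws from $\alpha^\tau$. If no step is short, output any feasible pair.

Step 2 uses no data. The vector $v+Ad(\alpha)+\nabla R(\alpha)$ is the gradient of the smooth convex function

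$$
\alpha\mapsto R(\alpha)+\max_{w\in\mathcal W}\Big\{\langle\alpha,v+A(w-w^t)\rangle-\tfrac1{2\gamma_0}\|w-w^t\|^2\Big\}.
$$

Projected gradient descent therefore achieves (3) with polynomially many projections onto $\Delta^N$ and $\mathcal W$. The final sampling step is Maurey's sparsification [13].

### 2.1 Convergence Analysis

**Assumption 1.** The following hold for $0\le j\le N$, with positive constants $G_g,L_g,G_f,L_f,\sigma$.

1. The function $g$ is $G_g$-Lipschitz and $L_g$-smooth. On $\mathcal W$, every $f_j(\cdot;\xi)$ has an $L_f$-Lipschitz gradient of norm at most $G_f$. The function $R$ is convex and $L_R$-smooth on $\Delta^N$.
2. For all $w\in\mathcal W$, both $\mathbb E\|\nabla f_j(w;\xi)-\nabla f_j(w)\|^2$ and $\mathbb E|f_j(w;\xi)-f_j(w)|^2$ are at most $\sigma^2$.
3. $0\le F\le F_{\max}$ on $\Delta^N\times\mathcal W$.

The variance bound for values and the inequality $F\ge0$ are not listed in [5, Assumption 1], but the proof there uses both. The first enters its tracking lemma. The second enters when the increase of $F$ is bounded by $F_{\max}$.

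The quadratic penalty has $L_R=2C/\min_jm_j$. The penalty $C(\sum_j\alpha_j^2/m_j)^{1/2}$ has $L_R\le C(\sum_jm_j)^{1/2}/\min_jm_j$.

**Definition 1 (Convergence measure [5, 17]).** For $\eta,\gamma>0$, let

$$
\nabla G(\alpha,w)=\begin{pmatrix}\eta^{-1}\big(\alpha-\mathcal P_{\Delta^N}(\alpha-\eta\nabla_\alpha F(\alpha,w))\big)\\[2pt]\gamma^{-1}\big(w-\mathcal P_{\mathcal W}(w+\gamma\nabla_wF(\alpha,w))\big)\end{pmatrix}.
$$

We bound the stronger measure $\operatorname{res}^2=\operatorname{res}_\alpha^2+\operatorname{res}_w^2$, where

$$
\operatorname{res}_\alpha=\operatorname{dist}\big(0,\nabla_\alpha F+\mathcal N_{\Delta^N}(\alpha)\big),\qquad
\operatorname{res}_w=\operatorname{dist}\big(\nabla_wF,\mathcal N_{\mathcal W}(w)\big).
$$

Projections are nonexpansive, and $\mathcal P_{\mathcal C}(x+n)=x$ for $n\in\mathcal N_{\mathcal C}(x)$. Hence $\|\nabla G\|\le\operatorname{res}$ for all $\eta,\gamma$.

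Put

$$
L=4G_f^2L_g+2G_gL_f+2G_gG_f+L_R,\qquad K=G_g+G_fL_g.
$$

The parameters of Algorithm 1 are

$$
\begin{gathered}
\epsilon_0=\frac\epsilon{16},\qquad\gamma_0=\frac1{32L},\qquad r=\gamma_0\epsilon_0,\qquad b=\frac{\epsilon_0r}{16G_g},\qquad\zeta=\frac{\epsilon_0r}{32},\\
T=\Big\lceil\frac{8F_{\max}}{\epsilon_0r}\Big\rceil,\qquad s=\min\Big\{N,\Big\lceil\frac{L^2}{\epsilon_0^2}\Big\rceil\Big\}.
\end{gathered}\tag{4}
$$

**Theorem 1.** *Let Assumption 1 hold, let $0<\epsilon\le\min\{L,F_{\max}\}$, and put $\ell=\log(eNLF_{\max}/\epsilon^2)$. Algorithm 1, with parameters (4) and the estimators of Appendix A.2, satisfies*

$$
\mathbb E\|\nabla G(\hat\alpha,\hat w)\|^2\le\mathbb E\operatorname{res}(\hat\alpha,\hat w)^2\le\epsilon^2\qquad\text{for all }\eta,\gamma>0.
$$

*The number of gradient evaluations, summed over all domains, is*

$$
O\left(N\ell\left[\frac{G_g^2L_f\sigma F_{\max}}{\epsilon^3}+\frac{LF_{\max}+G_g^2\sigma^2}{\epsilon^2}\right]\right),
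$$

*and the number of value evaluations is*

$$
O\left(N\log\frac{eN}s\left[\frac{sK^2\sigma^2F_{\max}}{\epsilon^3}+\frac{\sqrt s\,LF_{\max}}{\epsilon^2}\right]+N\ell\left[1+\frac{sK^2\sigma^2}{\epsilon^2}\right]\right).
$$

*The implied constants are absolute.*

The proof is in Appendix A. Compared with [5], the gradient count falls by a factor $\kappa(\kappa+N)/\epsilon$, up to a logarithm. When $s=N$, the leading term of the value count has no logarithm.

## 3 Many Source Domains: A Matching Lower Bound

We now allow each evaluation to return both the value and the gradient. Algorithms may be randomized and use unlimited computation, and must output a pair in $\Delta^N\times\mathcal W$. We take the Huber surrogate

$$
g(z)=\tfrac12(z^2+1)\ \text{ for }|z|\le1,\qquad g(z)=|z|\ \text{ otherwise},
$$

for which $G_g=L_g=1$. We write the quadratic penalty as $R(\alpha)=\frac12\sum_j\mu_j\alpha_j^2$, so that $\mu_j=2C/m_j$.

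**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix any $\mu_1,\dots,\mu_N\in[0,1]$, any $\eta,\gamma,\sigma\in(0,1]$, and $F_{\max}\ge20$. Suppose that*

$$
0<\epsilon\le c_0\min\{\sigma,1/F_{\max}\},\qquad\min\{N,\epsilon^{-2}\}\ge C_0\log(N/\epsilon).
$$

*For every algorithm making at most*

$$
c_0\,N\min\{N,\epsilon^{-2}\}\,\frac{\sigma^2F_{\max}}{\epsilon^3}
$$

*evaluations, there is an instance satisfying Assumption 1 with $G_f=L_f=C_0$ on which*

$$
\mathbb P\big(\|\nabla G(\hat\alpha,\hat w)\|>2\epsilon\big)>\tfrac12.
$$

*In particular, $\mathbb E\|\nabla G(\hat\alpha,\hat w)\|^2>\epsilon^2$.*

The proof is in Appendix B. The factor $\sigma^2F_{\max}$ agrees with the leading term of the value count in Theorem 1. Taking all $\mu_j=1$ gives $\kappa=O(1)$, so the hardness does not come from poor conditioning.

**Corollary 1.** *In the setting of Theorem 2, fix $\sigma$ and $F_{\max}$ and let $\epsilon$ be small. Let $Q^*$ be the least worst-case number of evaluations that guarantees $\mathbb E\|\nabla G\|^2\le\epsilon^2$ in every dimension. Uniformly in $\mu_j$, $\eta$ and $\gamma$:*

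- *if $3C_0\log(1/\epsilon)\le N\le\epsilon^{-2}$, then $Q^*=\Theta(N^2\epsilon^{-3})$;*
- *if $\epsilon^{-2}\le N\le e^{1/\epsilon}$, then $Q^*=\Omega(N\epsilon^{-5})$ and $Q^*=O\big(N\epsilon^{-5}\log(eN\epsilon^2)\big)$.*

*Proof.* Theorem 2 applies in both ranges. In Theorem 1, we have $s=N$ in the first range and $\epsilon^{-2}\le s=O(\epsilon^{-2})$ in the second. In both, $\ell=O(\min\{s,1/\epsilon\})$. Every term is therefore $O(Ns\log(eN/s)\epsilon^{-3})$. ∎

## 4 Discussion and Conclusions

The worst-case oracle cost of a stationary mixture is governed by the number of sources, and does not depend on how strongly convex the penalty is. As in [5], stationarity does not certify globally optimal weights. Several questions remain.

**The remaining ranges of $N$.** Theorem 2 gives no bound when $N$ is below order $\log(1/\epsilon)$. For $N\gg\epsilon^{-2}$, a factor $\log(eN\epsilon^2)$ separates our bounds.

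**Gradients and arithmetic.** The lower bound counts values and gradients together, so it does not show that $N\epsilon^{-3}$ gradients are necessary. Algorithm 1 also solves a convex subproblem at each step, while the method of [5] has a single loop.

**Small data sets.** Both theorems concern sampling access, and the sizes $m_j$ enter only through $R$. When the sources are small enough to be read in full repeatedly, finite-sum methods can be cheaper.

## A Proof of Theorem 1: Stationarity of Algorithm 1

### A.1 Proof Sketch

We make the gradient estimates and the initial values accurate with high probability. On that event, a potential evaluated at the tracked values shows that at least half the steps are short, whatever the later value estimates are. At a short step, the residual is controlled by the tracking error. Because the output is a random short step, we need only a time-averaged second moment of that error. This avoids a union bound for the value estimates, and hence a logarithm.

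### A.2 Technical Lemmas

We use the Bernstein form of Pinelis's inequality [12, Theorem 3.4]. Let $S$ be a finite sum of martingale differences in a Euclidean space. Suppose each has norm at most $c$, and their conditional second moments sum to at most $V$. Then

$$
\mathbb P(\|S\|\ge y)\le2\exp\Big(-\frac{y^2}{2V+2cy/3}\Big). \tag{5}
$$

**Lemma 1 (Estimation along a path).** *Let $Y(w;\xi)$ take values in a Euclidean space, with mean $Y(w)$ and variance at most $\sigma^2$. Suppose the centered difference $D=Y(w;\xi)-Y(w';\xi)-Y(w)+Y(w')$ satisfies*

$$
\mathbb E\|D\|^2\le\Lambda_2^2\|w-w'\|^2,\qquad\|D\|\le\Lambda_\infty\|w-w'\|.
$$

*Let $w^0,\dots,w^T$ be chosen adaptively, with steps of length at most $r$. For every accuracy $\omega>0$ and level $\lambda\ge1$, there are online estimates $\hat Y^t$ whose errors $E_t=\|\hat Y^t-Y(w^t)\|$ satisfy*

$$
\mathbb P(E_t>\omega)\le3e^{-\lambda},\qquad\mathbb E(E_t-\omega)_+^2\le e^{-\lambda}\omega^2.
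$$

*The number of evaluations is*

$$
O\Big(\lambda\Big[T+\frac{\sigma^2}{\omega^2}+\frac{\sigma\Lambda_2rT}{\omega^2}+\frac{\Lambda_\infty rT}\omega\Big]\Big).
$$

*Proof.* Put $q=\lceil\sigma/(\Lambda_2r)\rceil$. When $q$ divides $t$, restart with a median-of-means estimate [8]. Form $k=\lceil4\lambda\rceil$ averages, each of $\lceil1296\sigma^2/\omega^2\rceil$ fresh examples. Select the average that minimizes the radius of a ball centered at it and containing more than half of the averages.

Fix $x\ge1$. If more than half of the averages are within $x\omega/6$ of the mean, the selected one is within $x\omega/2$. By Chebyshev's inequality, each average fails this condition with probability at most $1/(36x^2)$. The restart error therefore exceeds $x\omega/2$ with probability at most

$$
2^k(36x^2)^{-k/2}=(3x)^{-k}\le e^{-\lambda}x^{-4}.
$$

At other times, add to $\hat Y^{t-1}$ the average of $Y(w^t;\xi)-Y(w^{t-1};\xi)$ over

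$$
B=\big\lceil64\lambda\big(\sigma\Lambda_2r/\omega^2+\Lambda_\infty r/\omega\big)\big\rceil
$$

fresh examples. The error added since the last restart is a martingale. It satisfies the hypotheses of (5) with

$$
V=\frac{(q-1)\Lambda_2^2r^2}B\le\frac{\omega^2}{64\lambda},\qquad c=\frac{\Lambda_\infty r}B\le\frac\omega{64\lambda}.
$$

Its norm exceeds $x\omega/2$ with probability at most $2e^{-5x\lambda}\le2e^{-\lambda}x^{-4}$.

Thus $\mathbb P(E_t>x\omega)\le3e^{-\lambda}x^{-4}$. Both error bounds follow, since $\int_1^\infty6(x-1)x^{-4}\,dx=1$. There are at most $1+T/q$ restarts, and each other step uses $2B$ evaluations. This gives the count. ∎

**The estimators.** Define

$$
\delta=\frac{\epsilon_0}{K\sqrt s},\qquad U=N(F_{\max}+2L)^2,\qquad\ell_1=\log\frac{3(N+1)(T+1)U}{\epsilon_0^2}=O(\ell).
$$

We apply Lemma 1 three times in each domain.

| Quantity | $\Lambda_2$ | $\Lambda_\infty$ | Accuracy $\omega$ | Level $\lambda$ |
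|---|---|---|---|---|
| $\nabla f_j$ along the path | $L_f$ | $2L_f$ | $\epsilon_0/(128G_g)$ | $\ell_1$ |
| $f_j$ along the path | $\sigma$ | $2G_f$ | $\delta/2$ | $\log(eN/s)$ |
| $f_j(w^0)$, one restart only | – | – | $\delta/2$ | $\ell_1$ |

In the second row, $\Lambda_2=\sigma$ follows by integrating the gradient noise along the segment from $w'$ to $w$ and applying Jensen's inequality.

Subtracting source estimates from target estimates gives $J_j^t$, $\hat h_j^t$ and $z_j^0$, respectively. We project $J_j^t$ onto the ball of radius $2G_f$, which cannot increase its error.

Write $e_j^t=z_j^t-h_j(w^t)$ and $\hat e_j^t=\hat h_j^t-h_j(w^t)$. Lemma 1 and the triangle inequality give

$$
\mathbb E(|\hat e_j^t|-\delta)_+^2\le\frac sN\,\delta^2. \tag{6}
$$

Let $\mathcal E$ be the event that

$$
|e_j^0|\le\delta,\qquad\|J_j^t-\nabla h_j(w^t)\|\le\frac{\epsilon_0}{64G_g}\qquad\text{for all }j\text{ and all }t<T.
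$$

A union bound gives $\mathbb P(\mathcal E^c)\le\epsilon_0^2/U$.

The function $h_j$ is $2L_f$-smooth. Hence, on $\mathcal E$,

$$
\big|h_j(w^{t+1})-h_j(w^t)-\langle J_j^t,w^{t+1}-w^t\rangle\big|\le\frac{\epsilon_0r}{64G_g}+L_fr^2\le\frac b2. \tag{7}
$$

Smoothness of $g$ and $\|J_j^t\|\le2G_f$ give, in the notation of step $t$,

$$
\big|g(\tilde z_j^{t+1})-v_j-\langle a_j,w^{t+1}-w^t\rangle\big|\le2L_gG_f^2r^2\le\frac{\epsilon_0r}{64}. \tag{8}
$$

**Lemma 2 (Tracking error).** *On $\mathcal E$, for every $j$, we have $|e_j^t|\le\delta+3bt/2$ and*

$$
\sum_{t=0}^T(|e_j^t|-\delta)_+^2\le4\sum_{t=1}^T(|\hat e_j^t|-\delta)_+^2.
$$

*Proof.* Drop the index $j$. By (2) and (7), $e^t$ is the projection of $\hat e^t$ onto an interval of radius $b$ whose center is within $b/2$ of $e^{t-1}$. Thus $|e^t-e^{t-1}|\le3b/2$, which proves the first claim.

Put $p_t=(|e^t|-\delta)_+$ and $\hat p_t=(|\hat e^t|-\delta)_+$, and let $I=\{t\ge1:p_t\le\hat p_t\}$.

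Suppose $t\ge1$ and $t\notin I$. Then $|e^t|>\max\{\delta,|\hat e^t|\}$. By symmetry assume $e^t>0$. Since $\hat e^t<e^t$, the point $e^t$ is the left endpoint of the interval. Hence $e^t\le e^{t-1}-b/2$, and so $p_t-p_{t-1}\le-b/2$. For $t\in I$ we still have $p_t-p_{t-1}\le3b/2$.

Convexity gives $p_t^3-p_{t-1}^3\le3p_t^2(p_t-p_{t-1})$. Summing and using $p_0=0$,

$$
0\le p_T^3\le\frac{3b}2\Big(3\sum_{t\in I}p_t^2-\sum_{t\notin I}p_t^2\Big).
$$

Therefore $\sum_tp_t^2\le4\sum_{t\in I}p_t^2\le4\sum_{t\ge1}\hat p_t^2$. ∎

**Lemma 3 (Many steps are short).** *On $\mathcal E$, at least $T/2$ steps are short.*

*Proof.* Define

$$
\psi(v)=\min_{\alpha\in\Delta^N}\{\langle\alpha,v\rangle+R(\alpha)\},\qquad\Phi^t=\psi\big(g(z_1^t),\dots,g(z_N^t)\big).
$$

The function $\psi$ is concave and is $1$-Lipschitz for $\|\cdot\|_\infty$.

The projection inequality gives $\langle A^\top\alpha^t,d^t\rangle\ge\|d^t\|^2/\gamma_0$. Using (3), convexity of $R$, and the bound $\sqrt2$ on the diameter of the simplex,

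$$
\psi(v+Ad^t)\ge\langle\alpha^t,v+Ad^t\rangle+R(\alpha^t)-\sqrt2\zeta\ge\Phi^t+\frac{\|d^t\|^2}{\gamma_0}-\sqrt2\zeta.
$$

A long step takes the fraction $r/\|d^t\|$ of $d^t$, and satisfies $r\|d^t\|/\gamma_0\ge\epsilon_0r$. By concavity, for either kind of step,

$$
\psi\big(v+A(w^{t+1}-w^t)\big)\ge\Phi^t+\epsilon_0r\,\mathbb I\{t\text{ is long}\}-\sqrt2\zeta.
$$

By (2) and (8), the left side differs from $\Phi^{t+1}$ by at most $G_gb+\epsilon_0r/64=5\epsilon_0r/64$. Hence

$$
\Phi^{t+1}-\Phi^t\ge\epsilon_0r\big(\mathbb I\{t\text{ is long}\}-\tfrac18\big).
$$

Also, $|\Phi^t-\min_\alpha F(\alpha,w^t)|\le G_g\|e^t\|_\infty$. The first claim of Lemma 2 gives

$$
\Phi^T-\Phi^0\le F_{\max}+2G_g\delta+\tfrac32G_gbT\le2F_{\max}+\tfrac3{32}\epsilon_0rT.
$$

The number of long steps is therefore at most $2F_{\max}/(\epsilon_0r)+7T/32\le T/2$. ∎

**Lemma 4 (Residual at a short step).** *Let $X_t^2=\sum_j(|e_j^t|-\delta)_+^2$. Fix a run in $\mathcal E$ and a short step $\tau=t$. Taking expectation only over the sampling of $\hat\alpha$,*

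$$
\mathbb E\operatorname{res}(\hat\alpha,\hat w)^2\le126\,\epsilon_0^2+15K^2X_t^2.
$$

*Proof.* Define the sampling errors

$$
S_\alpha=\|\nabla R(\hat\alpha)-\nabla R(\alpha^t)\|,\qquad S_w=\|\nabla_wF(\hat\alpha,\hat w)-\nabla_wF(\alpha^t,\hat w)\|.
$$

They vanish if $s=N$. Otherwise $\mathbb E\|\hat\alpha-\alpha^t\|^2\le1/s$. Moreover, $\nabla_wF(\hat\alpha,\hat w)$ is an average of $s$ independent vectors with mean $\nabla_wF(\alpha^t,\hat w)$ and norm at most $2G_gG_f$. Thus $\mathbb E(S_\alpha^2+S_w^2)\le L^2/s$ in this case. In both cases,

$$
\mathbb E(S_\alpha^2+S_w^2)\le\epsilon_0^2. \tag{9}
$$

*The variable $w$.* Since the step is short, $A^\top\alpha^t-d^t/\gamma_0\in\mathcal N_{\mathcal W}(\hat w)$ and $\|d^t\|/\gamma_0\le\epsilon_0$. Each $g\circ h_j$ is $L$-smooth, so

$$
\|\nabla(g\circ h_j)(\hat w)-a_j\|\le Lr+2G_fL_g|e_j^t|+\frac{\epsilon_0}{64}.
$$

Using $|e_j^t|\le\delta+X_t$ and $K\delta\le\epsilon_0$, we obtain

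$$
\operatorname{res}_w\le4\epsilon_0+2KX_t+S_w. \tag{10}
$$

*The variable $\alpha$.* Let $\nu_j=g(h_j(\hat w))-v_j-\langle a_j,d^t\rangle$. The parameters satisfy $r\sqrt s\le1$. By (7) and (8),

$$
|\nu_j|\le G_g|e_j^t|+\epsilon_0r\le\frac{2\epsilon_0}{\sqrt s}+K(|e_j^t|-\delta)_+.
$$

So $\nu=\nu'+\nu''$, with $\|\nu'\|_\infty\le2\epsilon_0/\sqrt s$ and $\|\nu''\|\le KX_t$.

The normal cone of the simplex is

$$
\mathcal N_{\Delta^N}(\hat\alpha)=\{c\mathbf 1-y:\ c\in\mathbb R,\ y\ge0,\ y_j=0\text{ whenever }\hat\alpha_j>0\}.
$$

Add $(2\epsilon_0/\sqrt s)\mathbf 1$ to $\nu'$, making all entries nonnegative, and then cancel the entries outside the support of $\hat\alpha$. At most $s$ entries remain, each at most $4\epsilon_0/\sqrt s$. Hence

$$
\operatorname{dist}\big(0,\nu'+\mathcal N_{\Delta^N}(\hat\alpha)\big)\le4\epsilon_0.
$$

The support of $\hat\alpha$ lies in that of $\alpha^t$, so $\mathcal N_{\Delta^N}(\alpha^t)\subseteq\mathcal N_{\Delta^N}(\hat\alpha)$. The latter cone is closed under addition. Since $\nabla_\alpha F(\hat\alpha,\hat w)=v+Ad^t+\nu+\nabla R(\hat\alpha)$, condition (3) and $\zeta\le\epsilon_0$ give

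$$
\operatorname{res}_\alpha\le5\epsilon_0+KX_t+S_\alpha. \tag{11}
$$

Square (10) and (11), use $(x+y+z)^2\le3(x^2+y^2+z^2)$, and apply (9). ∎

### A.3 Proof of Theorem 1

We first check that $\operatorname{res}^2\le U$ at every feasible pair. Apply the mean value theorem between two vertices of the simplex. Together with smoothness of $R$, it shows that any two coordinates of $\nabla_\alpha F$ differ by at most $F_{\max}+2L_R$. Multiples of $\mathbf 1$ lie in the normal cone, so $\operatorname{res}_\alpha\le\sqrt N(F_{\max}+2L_R)$. Also $\operatorname{res}_w\le2G_gG_f$. The bound follows, and $\mathcal E^c$ contributes at most $\epsilon_0^2$ to the expectation.

By Lemmas 2 and 3 and by (6),

$$
\mathbb E[\mathbb I_{\mathcal E}X_\tau^2]\le\frac2T\,\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{t<T}X_t^2\Big]\le\frac8T\sum_{t=1}^T\sum_{j=1}^N\mathbb E(|\hat e_j^t|-\delta)_+^2\le8s\delta^2=\frac{8\epsilon_0^2}{K^2}.
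$$

Lemma 4 now yields

$$
\mathbb E\operatorname{res}(\hat\alpha,\hat w)^2\le(126+120+1)\epsilon_0^2\le\epsilon^2.
$$

For the counts, note that $T=O(LF_{\max}/\epsilon^2)$ and $rT=O(F_{\max}/\epsilon)$. Substitute the three rows of the table into Lemma 1, use $G_gL_f\le L$ and $G_fK\le L$, and multiply by $N+1$. ∎

## B Proof of Theorem 2: The Lower Bound

Auxiliary symbols in this appendix are independent of those in Section 2 and Appendix A. Throughout, $c_0$ is sufficiently small and $C_0$ is sufficiently large.

### B.1 Proof Sketch

The instance contains $T\asymp F_{\max}/\epsilon$ *locks*, all of which must be open at a stationary point. Each lock has a secret mixture of sources. Querying within $O(\epsilon)$ of that mixture reveals a hidden direction, and moving along this direction opens the lock.

The mixture is encoded in biases of size $\epsilon/\sqrt s$ on $s\asymp\min\{N,\epsilon^{-2}\}$ unknown sources. Finding most of them costs $\Omega(Ns\sigma^2/\epsilon^2)$ evaluations. The losses reveal nothing about locks beyond the first closed one, so this cost is paid $\Omega(T)$ times, even if examples are reused.

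Hiding directions in high dimension is standard [1, 3]. Product weights related to our $\chi_i$ appear in [15]. The change of measure in Lemma 8 is the usual one for bandit lower bounds [2].

### B.2 The Construction

Put $\epsilon_1=2\epsilon$ and

$$
\begin{gathered}
a=16\epsilon_1,\qquad\rho=400\epsilon_1,\qquad T=\Big\lfloor\frac{F_{\max}}{4a}\Big\rfloor,\qquad\sigma'=\frac\sigma{40},\\
s=\min\{\lfloor N/32\rfloor,\lfloor\rho^{-2}\rfloor\},\qquad q=\lfloor N/s\rfloor,\qquad\beta=\frac\rho{\sigma'\sqrt s}.
\end{gathered}
$$

The hypotheses ensure that

$$
q\ge32,\quad sq\ge N/2,\quad\sqrt s\ge2000,\quad\rho\sqrt s\le1,\quad\beta\le\tfrac12,\quad a\le\tfrac18,\quad a^2T\le1.
$$

**Keys.** Split $sq$ of the sources into $s$ groups of size $q$. A *key* $\theta$ is a set containing one source from each group. Its mixture is

$$
p(\theta)=\bar p\,\mathbf 1+\frac\rho{\sqrt s}\mathbf 1_\theta\in\Delta^N,\qquad\bar p=\frac{1-\rho\sqrt s}N.
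$$

If two keys differ in $k$ groups, their mixtures have squared distance $2\rho^2k/s$. Therefore

$$
\|p(\theta)-p(\theta')\|\le\rho/2\quad\Longrightarrow\quad\theta\text{ and }\theta'\text{ agree in at least }7s/8\text{ groups}. \tag{12}
$$

An instance is specified by keys $\theta_1,\dots,\theta_T$ and unit vectors $v_1,\dots,v_T\in\mathbb R^{d_0}$, with $d_0$ chosen later. Write $p_i=p(\theta_i)$. The instance is *separated* if $\|p_i-p_k\|>\rho/2$ for all $i\ne k$.

**Domain.** Let

$$
w=(u,y_1,\dots,y_T)\in\mathcal W=\mathbb B^N\times(\mathbb B^{d_0})^T,\qquad x_i=\langle v_i,y_i\rangle.
$$

The linear map $y\mapsto x$ has norm one.

**Locks.** Let $\Gamma(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Then $|\Gamma'|\le3/2$, and $\Gamma'$ is $6$-Lipschitz.

Let $\varphi$ be the odd function with $\varphi'(t)=\min\{1,(2-|t|/a)_+\}$. Then $\varphi(t)=t$ on $[-a,a]$, and $|\varphi|\le3a/2$. Define

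$$
b_i(u)=\Gamma\Big(2-\frac{8\|u-p_i\|}\rho\Big),\qquad H(w)=a\sum_{i=1}^T\Big[x_i-\big(1-b_i(u)\big)\varphi(x_i)\Big].
$$

We have $b_i=1$ when $\|u-p_i\|\le\rho/8$, and $b_i=0$ when $\|u-p_i\|\ge\rho/4$. The $i$th summand of $H$ vanishes near every point with $|x_i|<a$ and $\|u-p_i\|>\rho/4$.

**Selecting the first closed lock.** Put

$$
\vartheta(t)=\frac\pi2\Gamma(2-4t),\qquad\chi_i(x)=\sin^2\vartheta(x_i)\prod_{k<i}\cos^2\vartheta(x_k).
$$

The $\chi_i$ are nonnegative and sum to at most one. We use two further properties.

- Near a point with $x_i<1/4$, we have $\chi_k=0$ for $k>i$, and $\chi$ depends only on $x_1,\dots,x_{i-1}$.
- If $x_i\le1/4$ and $x_k\ge1/2$ for all $k<i$, then $\chi_i=1$ and all other weights vanish.

**Losses.** An example from source $j$ is a vector $\xi\in\{-1,1\}^T$ with independent coordinates and $\mathbb E\xi_i=\beta\,\mathbb I\{j\in\theta_i\}$. The target loss is deterministic. We set

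$$
\begin{aligned}
f_0(w)&=aT+5+H(w)-\tfrac12\|u\|^2,\\
f_j(w;\xi)&=-u_j+(1+\mu_j)\Big[\bar p+\sigma'\sum_{i=1}^T\chi_i(x)\,\xi_i\Big].
\end{aligned}
$$

### B.3 Technical Lemmas

**Lemma 5 (Regularity of the selector).** *For every $\xi\in[-1,1]^T$, the gradient of $x\mapsto\sum_i\xi_i\chi_i(x)$ has norm at most $20$ and is Lipschitz with an absolute constant.*

*Proof.* Define a map into the unit sphere recursively by

$$
\Psi(t_1,\dots,t_T)=(\sin t_1,\ \cos t_1\,\bar\Psi),\qquad\bar\Psi=\Psi(t_2,\dots,t_T),
$$

where the map with no arguments equals $1$. Primes denote derivatives in a direction $\omega=(\omega_1,\bar\omega)$. We show by induction that $\|\Psi'\|\le\|\omega\|$ and $\|\Psi''\|\le2\|\omega\|^2$.

Since $\bar\Psi\perp\bar\Psi'$, we have $\|\Psi'\|^2=\omega_1^2+\cos^2t_1\,\|\bar\Psi'\|^2\le\|\omega\|^2$. Next,

$$
\Psi''=-\omega_1^2\Psi+\big(0,\ -2\omega_1\sin t_1\,\bar\Psi'+\cos t_1\,\bar\Psi''\big).
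$$

It follows that

$$
\|\Psi''\|\le2\omega_1^2+(\sin^2t_1+2|\cos t_1|)\|\bar\omega\|^2\le2\|\omega\|^2.
$$

Thus $\sum_{i\le T}\xi_i\Psi_i^2$ has gradient norm at most $2$ and Hessian norm at most $6$. Substitute $t_i=\vartheta(x_i)$. We have $|\vartheta'|\le3\pi<10$, and $\vartheta'$ is $48\pi$-Lipschitz. The chain rule proves both claims. ∎

**Lemma 6 (Admissibility).** *A separated instance satisfies Assumption 1 with absolute constants $G_f,L_f$. Moreover, $h_j\ge1$ and $\|\nabla_uH\|\le12\epsilon_1$ on $\mathcal W$.*

*Proof.* Each bracket in $H$ has absolute value at most $|x_i|\le1$, so $|H|\le aT$. For sources, $|f_j|\le3.05$. Hence $1\le h_j\le2aT+9$. It follows that $g(h_j)=h_j$ and $0\le F\le F_{\max}/2+10\le F_{\max}$.

By Lemma 5, the random term of a source loss has absolute value at most $2\sigma'$ and gradient norm at most $40\sigma'=\sigma$. This gives both variance bounds. The same lemma gives the required regularity of the source losses.

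For the target,

$$
\partial_{x_i}H=a\big[1-(1-b_i(u))\varphi'(x_i)\big]\in[0,a], \tag{13}
$$

so $\|\nabla_xH\|\le a\sqrt T\le1$. Separation makes the supports of the $b_i$ disjoint. Since $\|\nabla b_i\|\le12/\rho$, we get $\|\nabla_uH\|\le18a^2/\rho\le12\epsilon_1$.

Finally, write

$$
H=a\sum_i\big(x_i-\varphi(x_i)\big)+a\sum_ib_i(u)\varphi(x_i).
$$

The first sum is separable and $1$-smooth. The terms of the second have disjoint supports, and each has smoothness constant $O(1+a/\rho+a^2/\rho^2)=O(1)$. ∎

**Lemma 7 (Stationarity requires open locks).** *On a separated instance, $\|\nabla G(\alpha,w)\|\le\epsilon_1$ implies $x_i\ge1/2$ for every $i$.*

*Proof.* Suppose not, and let $i$ be the first index with $x_i<1/2$. Projection onto $\mathcal W$ acts block by block.

*The block $y_i$.* We have $\nabla_{y_i}F=\lambda v_i$, where

$$
\lambda=\partial_{x_i}H-\partial_{x_i}\sum_kc_k\chi_k(x),\qquad c_k=\frac\rho{\sqrt s}\sum_{j\in\theta_k}\alpha_j(1+\mu_j)\in\Big[0,\frac{2\rho}{\sqrt s}\Big].
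$$

By Lemma 5, $|\lambda-\partial_{x_i}H|\le40\rho/\sqrt s\le a/2$.

Write the projected ascent step as $y_i^+=y_i+\gamma e$, where $\|e\|\le\epsilon_1$. Testing the projection inequality at $v_i$ gives $\langle\lambda v_i-e,v_i-y_i^+\rangle\le0$. Thus

$$
\lambda\big(1-\langle v_i,y_i^+\rangle\big)\le2\epsilon_1.
$$

Since $\langle v_i,y_i^+\rangle\le x_i+\epsilon_1<3/4$, we obtain $\lambda<8\epsilon_1=a/2$. Hence $\partial_{x_i}H<a$. By (13),

$$
|x_i|<2a\le\tfrac14,\qquad\|u-p_i\|>\rho/8=50\epsilon_1. \tag{14}
$$

In particular, $\chi_i=1$. With $D=\operatorname{diag}(\mu_j)$, the other gradients are

$$
\nabla_uF=\alpha-u+\nabla_uH,\qquad\nabla_\alpha F=f_0(w)\mathbf 1+(u-\alpha)+(I+D)(\alpha-p_i).
$$

*The block $u$.* Write its projected step as $u^+=u+\gamma e_u$, where $\|e_u\|\le\epsilon_1$. Testing at $\alpha\in\mathbb B^N$ gives

$$
\big\langle(\alpha-u^+)+\nabla_uH-(1-\gamma)e_u,\ \alpha-u^+\big\rangle\le0.
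$$

So $\|\alpha-u^+\|\le12\epsilon_1+(1-\gamma)\epsilon_1$, and therefore $\|\alpha-u\|\le13\epsilon_1$.

*The weights.* Write their projected step as $\alpha^+=\alpha-\eta e_\alpha$, where $\|e_\alpha\|\le\epsilon_1$. Testing at $p_i\in\Delta^N$ eliminates the multiple of $\mathbf 1$ and gives

$$
\big\langle(I+D)(\alpha^+-p_i)+(u-\alpha)+(\eta(I+D)-I)e_\alpha,\ \alpha^+-p_i\big\rangle\le0.
$$

The matrix $\eta(I+D)-I$ has norm at most one, so $\|\alpha^+-p_i\|\le14\epsilon_1$. The triangle inequality now gives $\|u-p_i\|\le28\epsilon_1$, contradicting (14). ∎

**Lemma 8 (Cost of one key).** *Let $\theta$ be a uniform key, and let coin $j$ produce independent signs with mean $\beta\,\mathbb I\{j\in\theta\}$. Suppose an adaptive randomized procedure makes at most*

$$
m^*=\frac{sq}{8192\,\beta^2}
$$

*flips and lists at most $n$ points. The probability that some listed point is within $\rho/4$ of $p(\theta)$ is at most $1/4+ne^{-s/4}$. If it makes no flips, the probability is at most $ne^{-s/4}$.*

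*Proof.* Fix the internal randomness. Let $\theta(l)$ be the member of the key in group $l$. The likelihood of a transcript factors over the groups, so the $\theta(l)$ are independent under the posterior. Let $\hat\theta(l)$ be a posterior mode and let $\pi_l$ be its posterior probability. Then $\mathbb E\pi_l=\mathbb P(\hat\theta(l)=\theta(l))$.

Let $n_l$ count the flips in group $l$, and put $n_0=q/(512\beta^2)$. For a fixed $l$, make the procedure abort just before $n_l$ would exceed $n_0$. Let $P$ be the joint law of the key and this truncated transcript. Let $P'$ be the corresponding law when all coins of group $l$ are fair.

Under $P'$, the transcript is independent of $\theta(l)$. Hence the probability of finishing with $\hat\theta(l)=\theta(l)$ is at most $1/q$, and the expected number of flips of coin $\theta(l)$ is at most $n_0/q$. By the chain rule for relative entropy,

$$
\mathrm{KL}(P'\|P)\le\frac{n_0}q\cdot\frac12\log\frac1{1-\beta^2}\le\frac{n_0\beta^2}q=\frac1{512}.
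$$

Pinsker's inequality gives

$$
\mathbb P\big(\hat\theta(l)=\theta(l),\ n_l\le n_0\big)\le\frac1q+\frac1{32}\le\frac1{16}.
$$

In every run, at most $m^*/n_0=s/16$ groups have $n_l>n_0$. Thus $\mathbb E\sum_l\pi_l\le s/8$. By Markov's inequality, $\sum_l\pi_l\le s/2$ with probability at least $3/4$. With no flips this inequality always holds.

Condition on a transcript for which it holds. By Hoeffding's inequality, any fixed key agrees with $\theta$ in at least $7s/8$ groups with probability at most

$$
e^{-2(3/8)^2s}\le e^{-s/4}.
$$

For each listed point, fix one key whose mixture is within $\rho/4$ of it, if there is one. If the point is also within $\rho/4$ of $p(\theta)$, then (12) forces this much agreement. A union bound finishes the proof. ∎

### B.4 Proof of Theorem 2

Draw the keys independently and uniformly. Independently, draw each $v_i$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. For fixed $y\in\mathbb B^{d_0}$, Hoeffding's inequality gives

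$$
\mathbb P(|\langle v_i,y\rangle|\ge a)\le2e^{-d_0a^2/2}.
$$

Choose $d_0$ so that this is at most $e^{-s/4}$.

Consider an algorithm with budget $Q\le Tm^*/4$. This covers the budget in the theorem, because

$$
\frac{Tm^*}4=\frac{T\,(sq)\,s\,\sigma'^2}{32768\,\rho^2}=\Theta\Big(N\min\{N,\epsilon^{-2}\}\frac{\sigma^2F_{\max}}{\epsilon^3}\Big).
$$

Both $Q$ and $T$ are at most $(N/\epsilon)^{O(1)}$. For large $C_0$, we therefore have

$$
T^2e^{-s/4}\le0.01,\qquad2(Q+1)Te^{-s/4}\le0.01. \tag{15}
$$

By (12) and Hoeffding's inequality, two independent keys violate separation with probability at most $e^{-s/4}$. So the instance is separated with probability at least $0.99$.

**A simulated oracle.** Treat the output $\hat w$ as one extra submitted point, which needs no answer. The simulator keeps a counter $i$, initially $1$. On receiving $w=(u,y)$, it increments $i$ for as long as $i\le T$ and $\|u-p_i\|\le\rho/4$.

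It then answers using modified losses. The summands of $H$ with index $k\ge i$ are deleted, and $x_k$ is replaced by $0$ in $\chi$ for $k\ge i$. Such an answer uses only $(\theta_k,v_k)_{k<i}$ and the first $i$ coordinates of the queried example.

Say that an *accident* occurs if, after the counter is updated, either

- $|x_k|\ge a$ for some $k\ge i$, or
- $\|u-p_k\|\le\rho/4$ for some $k>i$.

Without an accident, the true and modified losses agree near the submitted point, by the properties of $H$ and $\chi$ in Section B.2. Couple the real and simulated runs through the same instance, examples and internal randomness. They then coincide unless the simulated run has an accident.

While the counter is at most $k$, the simulated run has not used $v_k$. While it is less than $k$, the run has used neither $\theta_k$ nor the $k$th coordinate of any example. For each submitted point and each $k$, each kind of accident thus has probability at most $e^{-s/4}$. This follows from the choice of $d_0$ and the last sentence of Lemma 8. By (15), the probability of any accident is at most $0.01$.

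**Time spent at a lock.** Call lock $i$ *fast* if the counter passes $i$ after at most $m^*$ answers given with the counter equal to $i$.

Condition on the internal randomness and on all keys, directions and example coordinates with index below $i$. These determine whether the counter reaches $i$, and the run up to that moment. The key $\theta_i$ is still uniform.

While the counter equals $i$, an evaluation in source $j$ reads at most one new random variable, namely coordinate $i$ of the chosen example. This is one flip of coin $j$ in Lemma 8. Rereading that coordinate, or evaluating the target, requires no new flip.

Consider the procedure that continues the run with the counter frozen at $i$ for at most $\lfloor m^*\rfloor$ answers. It lists the current point and all later submitted points, at most $Q+1$ in total. If lock $i$ is fast, this list contains a point within $\rho/4$ of $p_i$. Lemma 8 and (15) give

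$$
\mathbb P(\text{lock }i\text{ is fast})\le\tfrac14+(Q+1)e^{-s/4}\le0.3.
$$

**Conclusion.** Suppose the instance is separated, no accident occurs, and the output has $\|\nabla G\|\le\epsilon_1$. Lemma 7 gives $x_T\ge1/2>a$ at the output, so the final counter is $T+1$.

Every lock that is not fast consumed more than $m^*$ answers. Since $Q\le Tm^*/4$, at least $3T/4$ locks are fast. By Markov's inequality, this has probability at most $0.3/0.75=0.4$. Therefore

$$
\mathbb P\big(\|\nabla G(\hat\alpha,\hat w)\|\le2\epsilon\ \big|\ \text{the instance is separated}\big)\le\frac{0.4+0.01}{0.99}<\frac12.
$$

Some separated instance thus has success probability below $1/2$. By Lemma 6, it satisfies Assumption 1. ∎
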